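\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F_{n,d}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title[Approximation complexity in dimension and smoothness]{The Approximation Complexity of Neural Networks, Uniformly in Dimension, Smoothness and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many parameters a network with ReLU and $x^2$ activations needs to approximate the unit ball of $W^{n,\infty}([0,1]^d)$ within $\epsilon$, as a function of $d$, $n$ and $\epsilon$ together, up to a factor $C^d$ with $C$ an absolute constant. For $2\le n\le d$ and continuously chosen weights the answer is $(1+d/n)^{d/2}\epsilon^{-d/n}$, and one formula covers all other values of $n$, $d$ and $\epsilon$ as well. We then allow arbitrary weights. If $n\le d$ or $\epsilon$ is small, and $H=n(1+d/n)^{d/2}\epsilon^{-d/n}$ with $n\ge2$, the answer is $\sqrt H$ at unrestricted depth and $H/(L\log 2H)$ at moderate depth $L$. Both orders are attained with the ReLU alone.
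\end{abstract}

\maketitle

\section{Introduction}

Any method that approximates the unit ball of $W^{n,\infty}([0,1]^d)$ uniformly within $\epsilon$, and selects its parameters continuously, needs a number of parameters of order $\epsilon^{-d/n}$ \cite{devore}. ReLU networks were shown in \cite{yarotsky} to come within a factor $\log(1/\epsilon)$ of this bound, and rational networks in \cite{boulle} to come within a factor $\log\log(1/\epsilon)$. Goverse, Hamdan and Tanner \cite{ght} removed the remaining factor with \emph{bi-activation} networks, which use both $\ReLU(x)=\max\{0,x\}$ and $x^2$.

These results concern fixed $d$ and $n$. In high dimension the constant in front of $\epsilon^{-d/n}$ can be far larger than $\epsilon^{-d/n}$ itself, so the order in $\epsilon$ does not determine the size of the network. Here we find the optimal dependence on $d$, $n$ and $\epsilon$ simultaneously.

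For integers $n,d\ge1$ let
\[
\F=\Big\{f\in W^{n,\infty}([0,1]^d):\ \max_{|\alpha|\le n}\|D^\alpha f\|_\infty\le1\Big\}.
\]
A bi-activation network has input $h_0=x$, hidden layers $h_{i+1}=\sigma_i(A_ih_i+b_i)$ with each $\sigma_i$ either the ReLU or the square, and an affine output. Its \emph{depth} is the number of hidden layers and its \emph{size} is the number of nonzero weights and biases. An \emph{architecture} fixes the activations and the positions of the entries that may be nonzero. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and \emph{absolute}, and may change from line to line. Logarithms are natural. The result that we improve is the following.

\begin{theorem}[Optimal order in $\epsilon$ for bi-activation networks, \cite{ght}]\label{thm:ght}
Every $f\in\F$ can be approximated uniformly within $\epsilon\in(0,1)$ by a bi-activation network of size at most $C_3(d,n)\epsilon^{-d/n}$.
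\end{theorem}

The network in \cite{ght} has depth $O(\log(d+n))$ and combines Taylor polynomials on a grid with about $(2^dd^n/(n!\,\epsilon))^{1/n}$ points per side. The constant $C_3(d,n)$ therefore contains the factor $2^{d^2/n}(d/n)^d$. The power of two is easily removed, but $(d/n)^d$ comes from the Taylor remainder itself. The closest earlier evidence that one can do better concerns recovery from function values.

\begin{theorem}[Sampling complexity for fixed even smoothness, \cite{krieg}]\label{thm:krieg}
For every even $n$ there are $c_n,C_n,\epsilon_n>0$ such that, for all $d$ and all $\epsilon<\epsilon_n$, the number of function values needed to recover every $f\in\F\cap C^n$ uniformly within $\epsilon$ lies between $(c_n\sqrt d\,\epsilon^{-1/n})^d$ and $(C_n\sqrt d\,\epsilon^{-1/n})^d$.
\end{theorem}

The constants in Theorem \ref{thm:krieg} depend on $n$ and are raised to the power $d$, so the theorem does not say how smoothness trades against dimension. To state our main result, put
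\begin{equation}\label{eq:rho}
\lambda=\begin{cases}d,&n=1,\\ \sqrt{1+d/n},&n\ge2,\end{cases}
\qquad
\rho(\epsilon)=\lambda\,\epsilon^{-1/n}+\frac{t}{\log(e+t)},\quad\text{where } t=\frac{\log(1/\epsilon)}{d}.
\end{equation}

\begin{theorem}[Optimal complexity in dimension, smoothness and accuracy]\label{thm:main}
Let $n,d\ge1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a bi-activation architecture of depth $O(\log(d+n))$ and size at most $(C\rho(\epsilon))^d$ that approximates every $f\in\F$ uniformly within $\epsilon$. Only the output weights depend on $f$, and they do so linearly and continuously.
\item[(ii)] Let $a:\F\to\R^p$ be continuous and let $\mathcal M:\R^p\to C([0,1]^d)$ be any map. If $\|f-\mathcal M(a(f))\|_\infty\le\epsilon$ for all $f\in\F$, then $p\ge(\rho(\epsilon)/5000)^d$.
\end{enumerate}
\end{theorem}

Thus, for $n\ge2$ and $\epsilon\to0$, the best constant in Theorem \ref{thm:ght} for continuously chosen weights is
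\[
(1+d/n)^{d/2}\,e^{O(d)},
\]
uniformly in $n$. The second term of $\rho$ matters only when $n$ is much larger than $d$. Since the theorem has no threshold on $\epsilon$, it also applies when the smoothness grows with the dimension. At fixed accuracy, for example, the complexity is $d^{d/4}e^{O(d)}$ for $n=\lceil\sqrt d\,\rceil$, and it is $e^{O(d)}$ exactly when $d/n$ stays bounded. The main new ingredient is a periodic bump function, Lemma \ref{lem:bump}, which gives the correct dependence on $n$ in (ii).

Fewer parameters suffice if the weights need not depend continuously on $f$. For fixed $n$ and $d$, very deep ReLU networks need size of order $\epsilon^{-d/(2n)}$ only \cite{yarotsky18,yz,siegel}. Trade-offs between width and depth were obtained in \cite{lu}, with a factor $(n+1)^d8^n$ in the error, and in \cite{yang}. Most recently, Nagler \cite{nagler} obtained the error $(w^2L^2\log w)^{-n/d}$ on H\"older balls at width $O(w)$ and depth $O(L)$, with bounded weights and with constants that are polynomial in $d$ for fixed $n$. In the other direction, \cite[Lemma 4]{ni} gives for $\ReLU^k$ networks a lower bound of order $(\epsilon_0(n)/\epsilon)^{d/(2n)}$, uniformly in $d$. These bounds do not match in $d$ or in $n$.

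We extend Theorem \ref{thm:main} to this setting under the condition
\begin{equation}\label{eq:cond}
n(n-d)\le d\log(1/\epsilon),
\end{equation}
which holds for every $\epsilon\in(0,1)$ if $n\le d$, and for all small $\epsilon$ otherwise. The governing quantity is
\[
H=n\,\lambda^d\,\epsilon^{-d/n}.
\]

\begin{theorem}[Arbitrary weights: upper bound at prescribed depth]\label{thm:upper}
Let $\epsilon\in(0,1)$ satisfy \eqref{eq:cond} and let $L\ge C\lceil n/d\rceil$. There is an architecture with ReLU layers only, of depth at most $L$ and size at most
\[
C^d\left(\frac{H}{L\log(2+H/L^2)}+\sqrt H\right),
\]
that approximates every $f\in\F$ uniformly within $\epsilon$.
\end{theorem}

\begin{theorem}[Arbitrary weights: lower bound]\label{thm:lower}
Let $\epsilon\in(0,1)$ satisfy \eqref{eq:cond}, and let $L\ge1$, $q\ge0$. Suppose that every $f\in\F$ is uniformly within $\epsilon$ of a bi-activation network of size at most $W$ and depth at most $L$ with at most $q$ square layers. The architecture may depend on $f$. Then
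\[
W\ge c^d\left(\frac{H}{L(q+\log 2H)}+\sqrt H\right).
\]
\end{theorem}

Up to a factor $C^d$, the optimal size at unrestricted depth is therefore $\sqrt H$, with or without the square activation. It is $H/(L\log 2H)$ when $C\lceil n/d\rceil\le L\le H^{1/3}$ and $q\le\log 2H$. For $n\le d$, Theorem \ref{thm:upper} applies at a depth that is an absolute constant. Solving for $\epsilon$ shows that the worst-case error on $\F$ of the best ReLU or bi-activation networks of size $W$ is
\[
\min\big\{1,\ d^{\max\{1,n/2\}}\,W^{-2n/d}\big\}
\]
for all $d$ and $W$, up to factors depending on $n$ alone.

\section{Approximation power in high dimension}

As in \cite{yarotsky,ght}, the upper bounds start from a sum of localized polynomials. Let $N\ge1$ be an integer, $h=1/N$ and $\phi(y)=\max\{0,1-|y|\}$. For $1\le k\le n$ and functions $u_0,u_1,\dots$ vanishing outside $(-1,1)$, set
\begin{equation}\label{eq:approx}
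\tilde f(x)=\sum_{m\in\{0,\dots,N\}^d}\ \sum_{|\alpha|<k}a_{m,\alpha}\prod_{i=1}^du_{\alpha_i}(Nx_i-m_i),
\qquad a_{m,\alpha}=\frac{h^{|\alpha|}}{\alpha!}D^\alpha f(mh).
\end{equation}
The number $P=\binom{d+k-1}{d}$ of multi-indices satisfies
\begin{equation}\label{eq:P}
P\le 2^{d+k},\qquad P\le\big(e(1+k/d)\big)^d .
\end{equation}
For $n>d$ we use Taylor polynomials. For $n\le d$ we use the classical Lidstone polynomials (see \cite{agarwal}), defined by $\Lambda_0(y)=y$ and by $\Lambda_j''=\Lambda_{j-1}$, $\Lambda_j(0)=\Lambda_j(1)=0$ for $j\ge1$.

\begin{lemma}\label{lem:approx}
Let $f\in\F$.
\begin{enumerate}
\item[(T)] If $u_j(y)=\phi(y)y^j$, then $|u_j|\le1$ and $\|f-\tilde f\|_\infty\le(dh)^k/k!\le(edh/k)^k$.
\item[(L)] If $k=n$, $u_{2j}=(2j)!\,\Lambda_j\circ\phi$ and $u_{2j+1}=0$, then $|u_j|\le j!$ and $\|f-\tilde f\|_\infty\le(2\lambda h)^n$.
\end{enumerate}
\end{lemma}

The proof is deferred to the appendix. From now on we write $M=\epsilon^{-1/n}$ and $\tau=t/\log(e+t)$, so that $\rho=\rho(\epsilon)=\lambda M+\tau$.

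\subsection{Proof of Theorem \ref{thm:main}, Optimal complexity in dimension, smoothness and accuracy}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We first choose $\tilde f$ so that $\|f-\tilde f\|_\infty\le\epsilon$ and
\begin{equation}\label{eq:terms}
(N+1)^dP\le(100\rho)^d .
\end{equation}
If $n\le d$, use (L) with $N=\lceil2\lambda M\rceil$. Then $N+1\le4\lambda M$ and $P\le4^d$, which gives \eqref{eq:terms}.

If $n>d$, let $k_*=\lceil6d(1+\tau)\rceil\le7d\rho$, and use (T) with $k=\min\{n,k_*\}\ge d$ and $N=\lceil ed\epsilon^{-1/k}/k\rceil$. The error is at most $\epsilon$, and $P^{1/d}\le2ek/d$. If $k=n$, then
\[
(N+1)P^{1/d}\le2e^2M+4ek/d\le(2e^2+28e)\rho\le100\rho .
\]
Suppose that $k=k_*$. Since $\log y\le2\sqrt y/e$,
\[
\frac{k}{ed}\ge2(1+\tau)\ge\frac{2(1+t)}{\log(e+t)}\ge\frac{2(e+t)}{e\log(e+t)}\ge\sqrt{e+t}.
\]
Hence $k\log(k/(ed))\ge3dt\ge\log(1/\epsilon)$. Thus $N=1$ and $(N+1)P^{1/d}\le28e\rho$, which proves \eqref{eq:terms}.

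We now represent $\tilde f$ exactly. As in \cite{ght}, a square layer multiplies two numbers with $O(1)$ parameters, by $4vw=(v+w)^2-(v-w)^2$. Taking $w=1$ carries a number through the layer.

For each of the $d(N+1)$ pairs $(i,m_i)$, one ReLU layer produces $y=Nx_i-m_i$ and $\phi(y)$. Put $v=y$ in case (T) and $v=\phi(y)$ in case (L). From $v^{2^s}$ and the numbers $\phi(y)v^j$, $j<2^s$, one square layer of size $O(2^s)$ produces the same list for $s+1$. So all $\phi(y)v^j$, $j<k$, are obtained with size $O(k)$ and depth $O(\log2k)$. In case (T) these are the $u_j(y)$. In case (L) the $u_j(y)$ are linear combinations of them, which cost a further $O(k^2)=O(dk)$ parameters.

Each product in \eqref{eq:approx} is computed by a binary tree of size $O(d)$ and depth $O(\log2d)$, and the output layer forms the sum. As $P\ge k$, the total size is $O(d^2(N+1)^dP)\le(C\rho)^d$.

The coefficients $a_{m,\alpha}$ are linear in $f$ and continuous in the $C^{n-1}$ norm. The set $\F$ is compact in that norm, so on $\F$ they are also continuous in the uniform norm.
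\end{proof}

For the lower bounds we need many points at which functions in $\F$ can take independent values. Bumps supported in Euclidean balls, as used in \cite{krieg}, do not give enough. Indeed, a function that equals $1$ at the origin and vanishes outside a ball of radius $r$ has an $n$th derivative of size at least $n!/r^n$ along each axis. Derivative bounds $C^n$ then force $r\ge cn$, whereas we need $r=O(\sqrt n)$.

A periodic function avoids this obstruction, because it need not decay along the axes. Write $|x|_{\mathbb T}$ for the Euclidean distance from $x$ to $\Z^d$.

\begin{lemma}[A periodic bump of radius $O(\sqrt n)$]\label{lem:bump}
For all $n,d\ge1$ there is a $\Z^d$-periodic function $\Psi\in C^n(\R^d)$ with $0\le\Psi\le1$, $\Psi(0)=1$, $\Psi(x)=0$ for $|x|_{\mathbb T}\ge12\sqrt n$, and
\[
\|D^\alpha\Psi\|_\infty\le2(4\pi)^{|\alpha|}\qquad(|\alpha|\le n).
\]
\end{lemma}

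We use two classical inequalities. Bernstein's inequality states that a bounded function $g$ on $\R^d$ that is entire of exponential type at most $\omega$ in each variable satisfies $\|D^\alpha g\|_\infty\le\omega^{|\alpha|}\|g\|_\infty$. Chernoff's inequality states that, for a sum $Y$ of independent Bernoulli variables and $0<\delta<1$,
\[
\mathbb P(Y\le(1-\delta)\mu)\le e^{-\delta^2\mu/3}\ \text{ if }\mathbb EY\ge\mu,
\qquad
\mathbb P(Y\ge(1+\delta)\mu)\le e^{-\delta^2\mu/3}\ \text{ if }\mathbb EY\le\mu .
\]

\begin{proof}
Put $s(x)=\sum_i\sin^2(\pi x_i)$, $S=288n$ and $S_j=S(2-2^{-j})$ for $j\ge0$. Let $Y_j(x)$ be a sum of $8^jd$ independent Bernoulli variables, of which $8^j$ have mean $\sin^2(\pi x_i)$ for each $i$. Then $\mathbb EY_j(x)=8^js(x)$. Define
\[
\chi_j(x)=\mathbb P\big(Y_j(x)\le8^jS_j\big),\qquad \Psi_j=\chi_0\chi_1\cdots\chi_j .
\]
We have $0\le\chi_j\le1$ and $\chi_j(0)=1$. Moreover $\chi_j$ is a polynomial of degree at most $8^j$ in each $\sin^2(\pi x_i)$. So $\Psi_j$ is a $\Z^d$-periodic trigonometric polynomial of exponential type at most $4\pi8^j$ in each variable.

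Let $\mu_j=(S_j+S_{j+1})/2\le2S$ and $\delta_j=S2^{-j-2}/\mu_j$. Then $S_j=(1-\delta_j)\mu_j$, $S_{j+1}=(1+\delta_j)\mu_j$ and
\[
\tfrac13\delta_j^2\,8^j\mu_j\ge\frac{S2^j}{96}=3n2^j\ge n(j+1)\log16 .
\]
Chernoff's inequality gives
\begin{equation}\label{eq:chernoff}
\chi_j(x)\le16^{-n(j+1)}\ \text{ if }s(x)\ge\mu_j,
\qquad
1-\chi_{j+1}(x)\le16^{-n(j+1)}\ \text{ if }s(x)\le\mu_j .
\end{equation}
One of the two cases holds at each $x$, so $0\le\Psi_j-\Psi_{j+1}\le\chi_j(1-\chi_{j+1})\le16^{-n(j+1)}$ everywhere. By Bernstein's inequality, for $|\alpha|\le n$,
\[
\|D^\alpha(\Psi_j-\Psi_{j+1})\|_\infty\le(4\pi8^{j+1})^{|\alpha|}16^{-n(j+1)}\le(4\pi)^{|\alpha|}2^{-j-1},
\]
and $\|D^\alpha\Psi_0\|_\infty\le(4\pi)^{|\alpha|}$. Hence $\Psi_j$ converges in $C^n$ to a function $\Psi$ with the stated bounds and with $\Psi(0)=1$.

Finally, if $|x|_{\mathbb T}\ge12\sqrt n$, then $s(x)\ge4|x|_{\mathbb T}^2\ge2S\ge\mu_j$ for every $j$. By \eqref{eq:chernoff}, $\Psi(x)\le\inf_j\chi_j(x)=0$.
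\end{proof}

Translates of $\Psi$ separate points within one period. The Fej\'er kernel then separates the different periods.

\begin{lemma}[Interpolation]\label{lem:interp}
For every $\gamma\in(0,1]$ there are a finite set $X\subset[0,1]^d$ with $|X|\ge(\rho(\gamma)/5000)^d$ and a linear map $E:\R^X\to W^{n,\infty}([0,1]^d)$ such that $(Ev)|_X=v$ for all $v$, and $Ev\in\F$ whenever $\|v\|_\infty\le\gamma$.
\end{lemma}

\begin{proof}
In this proof $t$ and $\tau$ are formed with $\gamma$ in place of $\epsilon$. We construct one set with $|X|^{1/d}\ge\lambda\gamma^{-1/n}/4040$ and another with $|X|^{1/d}\ge\tau/2$. The larger of the two satisfies $|X|^{1/d}\ge\rho(\gamma)/4042$.

\emph{First set, $n\ge2$.} Let $Z$ be a maximal subset of $[0,1)^d$ with $|z-z'|_{\mathbb T}>24\sqrt n$ for $z\ne z'$. The closed balls of radius $24\sqrt n$ around $Z$ cover the torus. A ball of radius $r$ in $\R^d$ has volume at most $(2\pi er^2/d)^{d/2}$, and $2\pi e\cdot24^2<10^4$. Therefore
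\[
|Z|^{1/d}\ge\max\big\{1,\sqrt{d/n}/100\big\}\ge\lambda/101 .
\]
Let $\omega=\gamma^{-1/n}/40$. The number of points of $Z+\Z^d$ in $y+[0,\omega]^d$ has mean $|Z|\omega^d$ over $y\in[0,1)^d$. Fix $y$ for which the set $X'$ of these points has at least this many elements.

Let $\kappa(u)=(\sin(\pi u)/(\pi u))^2$, with $\kappa(0)=1$. It is nonnegative, has exponential type $2\pi$, vanishes at the nonzero integers, and satisfies $\sum_{j\in\Z}\kappa(u-j)=1$. For $v\in\R^{X'}$ define
\[
g_z(x)=\sum_{\xi\in X'\cap(z+\Z^d)}v_\xi\prod_{i=1}^d\kappa(x_i-\xi_i),
\qquad
g(x)=\sum_{z\in Z}\Psi(x-z)\,g_z(x).
\]
Then $|g_z|\le\|v\|_\infty$, and so $\|D^\alpha g_z\|_\infty\le(2\pi)^{|\alpha|}\|v\|_\infty$ by Bernstein's inequality. The functions $\Psi(\cdot-z)$ have disjoint supports. Hence $g|_{X'}=v$ and $|g|\le\|v\|_\infty$, and the Leibniz rule gives
\[
\|D^\alpha g\|_\infty\le2(6\pi)^{|\alpha|}\|v\|_\infty\le40^{|\alpha|}\|v\|_\infty\qquad(1\le|\alpha|\le n).
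\]
Take $X=(X'-y)/\omega$ and $Ev(x)=g(y+\omega x)$. If $\|v\|_\infty\le\gamma$, then $\|D^\alpha Ev\|_\infty\le\gamma^{1-|\alpha|/n}\le1$ for $|\alpha|\le n$.

\emph{First set, $n=1$.} Let $X$ be a maximal subset of the cube with mutual $\ell_1$ distances greater than $2\gamma$. An $\ell_1$ ball of radius $2\gamma$ has volume $(4\gamma)^d/d!$, so $|X|^{1/d}\ge d/(4e\gamma)$. Take
\[
Ev(x)=\sum_{\xi\in X} v_\xi\max\{0,1-\|x-\xi\|_1/\gamma\},
\]
a sum of functions with disjoint supports.

\emph{Second set.} Let $r=\lfloor\tau/2\rfloor$. If $r=0$, take one point and constant functions. Otherwise let $X=\{0,1/r,\dots,1\}^d$ and let $E$ be tensor product Lagrange interpolation. The $j$th univariate Lagrange polynomial is $\pm r^r/(j!(r-j)!)$ times a product of $r$ factors $u-i/r$. Every derivative of that product, of any order, is bounded by $r!$ on $[0,1]$. Summing over $j$ in each variable gives $\|D^\alpha Ev\|_\infty\le(2r)^{rd}\|v\|_\infty$ for all $\alpha$. Since $2r\le\tau\le t$, we have $r\log(2r)\le t$, that is, $(2r)^{rd}\le1/\gamma$.
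\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We follow the antipodal argument of \cite{devore}. Take $X$ and $E$ from Lemma \ref{lem:interp} with $\epsilon<\gamma\le1$, and suppose that $p<|X|$. The Borsuk--Ulam theorem, applied to $v\mapsto a(Ev)$ on $\{\|v\|_\infty=\gamma\}$, gives a point $v$ with $a(Ev)=a(-Ev)$. The functions $\pm Ev$ then have the same approximant, although their distance is at least $2\gamma>2\epsilon$. This is impossible, so $p\ge(\rho(\gamma)/5000)^d$. Let $\gamma\downarrow\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}, Arbitrary weights: upper bound at prescribed depth}

We describe $\tilde f$ by $C^dH$ bits and store many bits in each weight. Predicting Taylor coefficients from those at a neighbouring node goes back to \cite{kt}, and related encodings for networks appear in \cite{yz,nagler}. Bit extraction is due to \cite{bmm,bhlm}, and shifted grids are used to avoid cell boundaries in \cite{yarotsky18,lu}. Our task is to lose no more than $C^d$, uniformly in $n$ and $L$. For this, all the data needed near a point are read as one short record, which is then decoded by a threshold circuit. A passage between networks and such circuits through the bits of the input is also used in \cite{vardi}.

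All networks in this subsection use only the ReLU. An intermediate value $v$ is held in the two units $\ReLU(\pm v)$. Thus sizes add under composition, up to an absolute factor, and carrying a value costs $O(1)$ parameters per layer. Let $\theta(y)=\ReLU(8y+1)-\ReLU(8y)$, which equals $1$ for $y\ge0$ and $0$ for $y\le-1/8$. We need three subnetworks, each of depth $O(1)$.

\begin{enumerate}
\item[(a)] \emph{Lookup.} A table $j\mapsto v_j\in\R^V$ on the integers $0\le j<G$ is computed by $\sum_{i}v_{i}\,\phi(j-i)$, with size $O(GV)$.
\item[(b)] \emph{Leading digit.} Let $B\ge2$ and $k\ge1$ be integers, and let $y\in[0,B^k)$ have fractional part at most $7/8$. Then $\sum_{j=1}^{B-1}\theta(y-jB^{k-1})=\lfloor y/B^{k-1}\rfloor$. This digit and the remainder, which has the same fractional part as $y$, are obtained with size $O(B)$.
\item[(c)] \emph{Arithmetic.} The sum and the product of $s$ integers of $s$ bits each are computed, in binary, by threshold circuits of depth $O(1)$ and size $s^{O(1)}$; see \cite{hab}. A threshold gate is $\theta$ applied to an integer affine function of bits. So the same bounds hold for ReLU networks on binary inputs.
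\end{enumerate}

\begin{lemma}[Reading a record]\label{lem:memory}
Let $T$, $L$ and $B=2^b$ be powers of two, and let $1\le b\le Q$. There is a ReLU architecture of depth $O(L)$ and size
\[
O\Big(\frac{TQ}{bL}+B(L+Q^2)\Big)
\]
with the following property. For any $T$ records of $Q$ bits each, the weights can be chosen so that the bits of $j\in\{0,\dots,T-1\}$ are mapped to the bits of the $j$th record.
\end{lemma}

\begin{proof}
Let $D\in[Q/b,2Q/b]$ be a power of two, and write each record as $D$ digits in base $B$. A \emph{word} is an integer with $L$ digits.

If $D\ge L$, a record consists of $D/L$ words, which (a) retrieves with size $O(TD/L)$. Apply (b) $L$ times to each word, in parallel, and carry the digits along. This costs $O(DB+D^2)$. Converting the digits to bits by (a) costs $O(DbB)$.

If $D<L$, join $L/D$ consecutive records into one word. The leading bits of $j$ select the word, which (a) retrieves with size $O(TD/L+1)$. The other bits give the position $j'$ of the record in the word. Apply (b) $L$ times, carrying only the remainder, $j'$ and an accumulator. When the current digit $v$ is the coefficient of $B^i$ in the record at position $j''$, add
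\[
B^i\,\ReLU\big(v-B+B\phi(j'-j'')\big)
\]
to the accumulator. This equals $B^iv$ if $j'=j''$ and $0$ otherwise. These stages have total size $O(BL)$ and leave the record in the accumulator, as an integer with $D$ digits. Unpack it as in the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell=1+\log M\le M$. Condition \eqref{eq:cond} says that $n\le d\ell$. Call a quantity \emph{small} if it is at most $(C\ell)^{Cd}$. A fixed polynomial in small quantities is small, and a small quantity is at most $C^dM^{d/8}\le C^dH^{1/8}$. We take $k=n$ in \eqref{eq:approx}. By \eqref{eq:P}, the quantities $2^d$, $n$, $P$ and $\log(1/\epsilon)$ are small.

\emph{Step 1: rounding.} If $n\le d$, use (L) and put $N_0=2\lambda M$. If $n>d$, use (T) and put $N_0=edM/n$. In both cases $N_0\ge M/\ell\ge1$. Let $N\in[4N_0,8N_0]$ be a power of two. Lemma \ref{lem:approx} and \eqref{eq:P} give
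\begin{equation}\label{eq:grid}
\|f-\tilde f\|_\infty\le\epsilon/4,\qquad N^dP\le(C\lambda M)^d,\qquad c\ell\le N\le32dM .
\end{equation}
Let $\eta$ be the largest integer power of two not exceeding $\epsilon/(2^dP\,d!)$. Let $b_{m,\alpha}$ be an integer nearest to $a_{m,\alpha}/\eta$, and let $F$ be \eqref{eq:approx} with $\eta b_{m,\alpha}$ in place of $a_{m,\alpha}$. At any point at most $2^dP$ of the products in \eqref{eq:approx} are nonzero, and each is bounded by $d!$. Hence
\begin{equation}\label{eq:F}
\|f-F\|_\infty\le3\epsilon/4 .
\end{equation}
Since $\log(\epsilon/\eta)=O(d^2n)$ and $|a_{m,\alpha}|\le1$, each $b_{m,\alpha}$ has $O(d^2n\ell)$ bits.

\emph{Step 2: records.} Let $e_1$ be the first unit vector. Taylor's theorem for $D^\alpha f$ in the first variable gives, for $m_1<N$,
\[
\Big|a_{m+e_1,\alpha}-\sum_{j<n-|\alpha|}\binom{\alpha_1+j}{j}a_{m,\alpha+je_1}\Big|
\le\frac{h^n}{\alpha!\,(n-|\alpha|)!}\le\frac{((d+1)h)^n}{n!}\le e^{2d}\epsilon .
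\]
The last step uses $h^n\le\epsilon$ if $n\le d$, and $2edh/n\le1/M$ if $n>d$. The binomial coefficients in the sum add up to at most $2^n$. So the integer residuals
\begin{equation}\label{eq:res}
b_{m+e_1,\alpha}-\sum_{j<n-|\alpha|}\binom{\alpha_1+j}{j}b_{m,\alpha+je_1}
\end{equation}
are bounded by $e^{2d}\epsilon/\eta+2^n$ and have $O(d^2n)$ bits.

By \eqref{eq:grid} there is a power of two $R$ with $1\le R\le N$ and $c\ell\le R\le2\ell$. Divide the $N^d$ half-open grid cells into $T=N^d/R$ strips, each made of $R$ consecutive cells in the direction $e_1$. The nodes of a strip lie on $2^{d-1}$ lines. The record of the strip lists, for each line, the $P$ integers $b_{m,\alpha}$ at its first node and the $RP$ residuals \eqref{eq:res} along it, in fields of fixed length. We may take its length to be $Q=\lceil C_12^dd^2Pn\ell\rceil$ with $C_1$ a large absolute constant. Then $Q$ is small and
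\begin{equation}\label{eq:bits}
TQ\le C^dnN^dP\le C^dH .
\end{equation}

\emph{Step 3: decoding.} Let $B_0$ be the least power of two that is at least $32dM^{d/8}$, let $k_0=8\lceil n/d\rceil$, and define $r$ by $2^r=B_0^{k_0}$. Then $r$ is small and $2^r\ge32d/\epsilon\ge N$.

Consider $z\in2^{-r}\Z^d\cap[0,1)^d$, and put $\nu=\lfloor Nz\rfloor$ and $\zeta=Nz-\nu$. The index of the strip containing $z$, the position $j=\nu_1\bmod R$ of its cell in the strip, and $\zeta$ are all given by substrings of the bits of $z$. We have
\[
F(z)=\eta\sum_{\delta\in\{0,1\}^d}\sum_{|\alpha|<n}b_{\nu+\delta,\alpha}\prod_{i=1}^du_{\alpha_i}(\zeta_i-\delta_i).
\]
For each of the $R$ values of $j$, iterating \eqref{eq:res} expresses $b_{\nu+\delta,\alpha}$ as a fixed linear combination of the entries of the record, with integer coefficients of $O(nR)$ bits. The correct $j$ is selected by an indicator, which is a product of bits of $z$ and their complements.

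Each $u_{\alpha_i}(\zeta_i-\delta_i)$ is a fixed rational polynomial in $\zeta_i$ of degree at most $n$. The coefficients of these polynomials have a common denominator $\Delta_0$, and $\Delta_0$ and the numerators have $(2n)^{O(1)}$ bits. For $\Lambda_j$ this follows by induction: its coefficients are bounded by $1$ in total absolute value, and their denominators divide $\prod_{i\le j}(2i+1)!$.

Put $\Delta=\eta^{-1}(\Delta_02^{rn})^d$. Then $\Delta(F(z)+2)$ is an integer, and it is positive by \eqref{eq:F}. We have written it with $O(1)$ nested levels of sums and products of integers, in which the number of operands and all bit lengths are small. By (c), a network of depth $O(1)$ and small size computes its bits from the record and the bits of $z$.

\emph{Step 4: real inputs.} For $x\in[0,1]^d$ and $p\in\{0,1\}^d$ put
\[
y^p_i=(2^r-1)x_i+p_i/2\in[0,2^r),\qquad z^p=2^{-r}\lfloor y^p\rfloor .
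\]
Then $\|x-z^p\|_1\le2d2^{-r}\le\epsilon/4$. As $f$ is $1$-Lipschitz in the $\ell_1$ norm, \eqref{eq:F} gives
\begin{equation}\label{eq:zp}
|f(x)-F(z^p)|\le\epsilon .
\end{equation}
Call $p$ \emph{admissible} for $x$ if $\dist(y^p_i,\Z)\ge1/8$ for all $i$. For admissible $p$, applying (b) $k_0$ times in base $B_0$, and then (a), yields the bits of $z^p$. Lemma \ref{lem:memory} and Step 3 then yield bits $\beta_{p,j}$ with
\[
F(z^p)=-2+\Delta^{-1}\sum_j2^j\beta_{p,j}.
\]
For other $p$ the same network outputs some real numbers $\beta_{p,j}$, which we suppress as follows. Let
\[
g_p(x)=\ReLU\Big(1-\sum_{i=1}^d\ReLU\big(2-8\dist(y_i^p,\Z)\big)\Big).
\]
Here $\dist(y^p_i,\Z)$ is computed exactly, for all $x$, by applying the map $u\mapsto\dist(B_0u,\Z)$ to $2^{-r}y_i^p$ a total of $k_0$ times. This map has $2B_0$ linear pieces on $[0,1]$. The function $g_p$ vanishes unless $p$ is admissible. For every $x$, some $p$ has all distances at least $1/4$, and then $g_p(x)=1$. Order $\{0,1\}^d$ and put
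\[
w_p=\min\Big\{1,\sum_{p'\le p}g_{p'}\Big\}-\min\Big\{1,\sum_{p'<p}g_{p'}\Big\}.
\]
Then $0\le w_p\le g_p$ and $\sum_pw_p=1$. The network outputs
\[
-2+\Delta^{-1}\sum_p\sum_j2^j\min\{w_p(x),\ReLU(\beta_{p,j})\}=\sum_pw_p(x)F(z^p).
\]
By \eqref{eq:zp}, this is within $\epsilon$ of $f(x)$ for every $x\in[0,1]^d$.

\emph{Step 5: depth and size.} Use Lemma \ref{lem:memory} with a depth parameter $L'$. The total depth is at most $C_2(L'+\lceil n/d\rceil)$ for an absolute constant $C_2\ge1$. For $L\ge2C_2\lceil n/d\rceil$, let $L'$ be the largest power of two not exceeding $\min\{L/(2C_2),\sqrt H\}$. The depth is then at most $L$. Let $B=2^b$ be the least power of two that is at least $(2+H/L'^2)^{1/4}$. Since $b=O(\log2H)=O(d^2n\ell)$, we have $b\le Q$ for large $C_1$.

Alongside the layers of Lemma \ref{lem:memory} we carry only $x$, and afterwards we compute the bits of $z^p$ again. Carrying $x$ costs $O(dL')=O(d\sqrt H)$. Apart from this and the $2^d$ copies of the network of Lemma \ref{lem:memory}, the size is $B_0$ times a small quantity, and so at most $C^dH^{1/4}$. Finally $BL'\le CH^{1/4}\sqrt{L'}\le C\sqrt H$ and $BQ^2\le C^d\sqrt H$. By \eqref{eq:bits} the total size is at most
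\[
C^d\left(\frac{H}{L'\log(2+H/L'^2)}+\sqrt H\right).
\]
The theorem follows because $c\min\{L,\sqrt H\}\le L'\le L$. Only the stored words depend on $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}, Arbitrary weights: lower bound}

We combine Lemma \ref{lem:interp} with the counting arguments of \cite{gj,bmm}. To obtain the factor $n$ in $H$, we compare the output with many thresholds at each point. We use Warren's bound \cite{warren} in the following form (see \cite{gj}): $m\ge1$ polynomials of degree at most $D\ge1$ in $W$ real variables have at most $(8emD)^W$ sign vectors in $\{-,0,+\}^m$.

\begin{lemma}\label{lem:count}
Fix $K\ge1$ points $\xi\in[0,1]^d$ and at most $J$ thresholds $y\in\R$, where $J\ge2$. Let $g$ range over all bi-activation networks of size at most $W\ge1$ and depth at most $L\ge1$ with at most $q$ square layers. The number $\Pi$ of patterns $(\mathbf 1\{g(\xi)>y\})_{\xi,y}$ satisfies
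\[
\log\Pi\le CW\Big(\log J+\min\big\{L\big(q+\log(2dKW)\big),\ W+\log(2dK)\big\}\Big).
\]
\end{lemma}

\begin{proof}
Delete the units that have no path to the output. If a layer becomes empty, then $g$ is constant and needs no hidden layer. We may thus assume that there are at most $W$ hidden units and at most $W$ hidden layers. There are at most $(2dW)^{CW}$ such architectures, so it suffices to treat one of them.

Once the states, active or inactive, of the earlier ReLU units at $\xi$ are fixed, each pre-activation at $\xi$ is a polynomial in the parameters. The same holds for the output. The degree is at most $D=(W+1)2^{\min\{q,W\}}$.

Fixing the states at all $K$ points one layer at a time multiplies the number of cases by at most $(8eKWD)^W$ per layer. The comparisons with the thresholds contribute a factor $(8eKJD)^W$. This gives the first bound.

For the second, list the polynomials for all of the at most $2^W$ possible states at each point, including the output minus each threshold. There are at most $2^WK(W+J)$ of them, and their signs determine the pattern. One application of Warren's bound completes the proof.
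\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\epsilon<1$ we have $W\ge1$. We may assume that $W\le H$, as the claim is otherwise immediate.

If $n\le4d$, let $J=2$ and $\gamma=\min\{1,2\epsilon\}$. If $n>4d$, let $J=2^n$ and $\gamma=2^n\epsilon$; here \eqref{eq:cond} gives $\log M>3$, so $\gamma\le1$. In both cases $(J-1)\epsilon<\gamma\le2^n\epsilon$. Lemma \ref{lem:interp} provides
\[
K=\big\lceil(10^{-4}\lambda M)^d\big\rceil\le2H
\]
points at which functions in $\F$ take arbitrary values in $[-\gamma,\gamma]$.

Choose $J$ equally spaced levels from $-\gamma$ to $\gamma$, and place a threshold midway between each two consecutive levels. The spacing exceeds $2\epsilon$. So the $J^K$ assignments of levels to points give different patterns of the approximating networks, and
\[
\log\Pi\ge K\log J\ge c^dH .
\]
In the case $n\le4d$ the last step uses $n\le4^d$.

By \eqref{eq:cond}, $\log J\le n\le d+\log H$. Thus $\log J$ and $\log(2dKW)$ are both at most $Cd\log2H$. Lemma \ref{lem:count} now gives
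\[
c^dH\le WL(q+\log2H)\qquad\text{and}\qquad c^dH\le W(W+\log2H).
\]
Since $\log2H\le2\sqrt H$, the second inequality implies $W\ge c^d\sqrt H$. Averaging the two lower bounds for $W$ proves the theorem.
\end{proof}

\section{Conclusions}

We have replaced the constant in the theorem of \cite{ght} by an explicit function of dimension and smoothness, at the same order of depth. The resulting size is optimal among all continuous methods, up to a factor $C^d$, for every $n$, $d$ and $\epsilon$. Under \eqref{eq:cond} we have also determined the optimal size for arbitrary weights, at unrestricted and at moderate depth. In both of these regimes the square activation saves at most a factor $C^d$.

Several questions remain open. We have not identified the base of the factor $C^d$. The weights in Theorem \ref{thm:upper} are very large, and it would be useful to obtain the same dependence on $d$ and $n$ with bounded weights, as in \cite{nagler}. Finally, Theorems \ref{thm:upper} and \ref{thm:lower} can differ by a logarithmic factor for depths between $H^{1/3}$ and $\sqrt H$, and by more when the depth is restricted and $q$ is much larger than $\log 2H$.

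\section*{Appendix}

The expansion \eqref{eq:expansion} below is a constructive counterpart of the recursive inequality in \cite[Lemma 3]{krieg}. The extra step for odd $n$ uses the averaging idea behind Landau's inequality for intermediate derivatives.

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Mollify $f$ and compose it with a slight contraction towards the centre of the cube. This shows that $f$ is a $C^{n-1}$ limit of smooth functions in $\F$. Since $\tilde f$ depends continuously on $f\in C^{n-1}$, we may assume that $f$ is smooth.

In case (T), $\tilde f(x)$ is a convex combination of the values at $x$ of the Taylor polynomials of degree $k-1$ at nodes $mh$ with $\|x-mh\|_1\le dh$. Each has error at most $(dh)^k/k!$. This proves (T). It also proves (L) for $n=1$, where the two approximants coincide.

Let $n\ge2$ and $s=\lfloor n/2\rfloor$. Let $I_i$ be piecewise linear interpolation in the variable $x_i$ at the nodes $0,h,\dots,1$. Let $G_ig$ be the function that vanishes when $x_i$ is a node and satisfies $\partial_i^2G_ig=g$ between the nodes. On $C([0,1]^d)$ we have $\|I_i\|=1$ and, by the maximum principle, $\|G_i\|=h^2/8$. Operators acting on different variables commute. Write $I=I_1\cdots I_d$ and $G^\beta=\prod_iG_i^{\beta_i}$.

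The maximum principle also gives $|\Lambda_j|\le8^{-j}$ on $[0,1]$, so $|u_j|\le j!$. By the definition of $\Lambda_j$, the operator $G_i^j$ maps $\phi(Nx_i-m_i)$ to $h^{2j}\Lambda_j(\phi(Nx_i-m_i))$. Therefore
\[
\tilde f=\sum_{2|\beta|<n}G^\beta ID^{2\beta}f .
\]
For smooth $g$ we have $g=I_ig+G_i\partial_i^2g$, and by iteration
\[
g=\sum_{j<r}G_i^jI_i\partial_i^{2j}g+G_i^r\partial_i^{2r}g\qquad(r\ge1).
\]
Apply this to $f$ with $i=1$ and $r=s$. In the term $j=\beta_1$ of the sum, apply it to $\partial_1^{2\beta_1}f$ with $i=2$ and $r=s-\beta_1$, and continue through all the variables. If $i(\beta)$ denotes the last index with $\beta_i>0$, the result is
\begin{equation}\label{eq:expansion}
f=\sum_{|\beta|<s}G^\beta ID^{2\beta}f+\sum_{|\beta|=s}G^\beta I_1\cdots I_{i(\beta)-1}D^{2\beta}f .
\end{equation}
If $n$ is even, the second sum is $f-\tilde f$, and $\|D^{2\beta}f\|_\infty\le1$. If $n$ is odd, then $I_i^2=I_i$ gives
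\[
f-\tilde f=\sum_{|\beta|=s}G^\beta I_1\cdots I_{i(\beta)-1}\big(D^{2\beta}f-ID^{2\beta}f\big).
\]

For odd $n$ we claim that $g=D^{2\beta}f$ satisfies $\|g-Ig\|_\infty\le\sqrt d\,h$ when $|\beta|=s$. Put $\delta=\sqrt d\,h/2$. If $\delta\ge1$, the claim follows from $|g|\le1$. Otherwise write $g=\partial_iv$ with $i=i(\beta)$, where $v$ is a derivative of $f$ of order $n-2$. All second derivatives of $v$ are bounded by $1$.

Let $w(x)$ be the average of $g$ in the $i$th variable over $[(1-\delta)x_i,(1-\delta)x_i+\delta]$. This interval lies in $[0,1]$ and contains $x_i$, so $\|g-w\|_\infty\le\delta/2$. Also $w$ is $1/\delta$ times the difference of the values of $v$ at the endpoints, so $\|\partial_j^2w\|_\infty\le2/\delta$ for every $j$. The identity \eqref{eq:expansion}, applied to $w$ with $s=1$, gives $\|w-Iw\|_\infty\le dh^2/(4\delta)$. Hence
\[
\|g-Ig\|_\infty\le2\|g-w\|_\infty+\|w-Iw\|_\infty\le\delta+\frac{dh^2}{4\delta}=\sqrt d\,h,
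\]
as claimed.

Since $s\ge n/3$, the number of $\beta$ with $|\beta|=s$ is $\binom{d+s-1}{s}\le(e(1+d/s))^s\le(3e\lambda^2)^s$. Moreover $\sqrt d\le\sqrt n\,\lambda$. For both parities of $n$ we conclude that
\[
\|f-\tilde f\|_\infty\le\Big(\frac{3e\lambda^2h^2}{8}\Big)^s\big(\sqrt n\,\lambda h\big)^{n-2s}\le2^s\sqrt n\,(\lambda h)^n\le(2\lambda h)^n .\qedhere
\]
\end{proof}

\end{document}
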